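\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\triv}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\m}{\mathfrak{m}}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sur}{Sur}
\reversemarginpar
\newcommand{\new}[1]{\marginpar{\raggedleft\small #1}}

\title{A short proof of universality for ergodic averages of cokernels
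over finite local rings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cokernels of the $n\times(n+u)$ corners of an infinite i.i.d.\
matrix over a finite local ring. Lvov showed that, almost surely, each module
occurs among them with the same frequency as for uniform entries. We give a
short, self-contained proof, which uses neither Markov chains nor the moment
problem. We assume that the entries are not confined to a translate of the
maximal ideal, or to a translate of a unit multiple of a proper subring. This
is the condition on which the original proof relies, although unit multiples
are omitted from the original statement. We also show that it is necessary.
\end{abstract}

\section{Introduction}

Write $\U_{n,m}$\new{$\U_{n,m}$} for an $n\times m$ matrix with independent
uniform entries. Over $\Z_p$, Friedman and Washington \cite{FW} proved that the
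law of $\coker(\U_{n,n})$ tends to the Cohen--Lenstra measure \cite{CL}.

Now fix an integer $u$ and a finite local ring $R$,\new{$R,\m,k,q$} with maximal
ideal $\m$ and residue field $k$ of size $q$.\footnote{We write scalars on the
right, and never use commutativity of $R$. Subrings contain $1$. The main
symbols are shown in the margin where they are defined.} For a finite
$R$-module $A$, let $d(A)$ be the number of generators minus the number of
relations in a minimal presentation. The corresponding limit over $R$
is\new{$\mu_u$}
\begin{equation}\label{eqn:mu}
\lim_{n\to\infty}\PP\big(\coker(\U_{n,n+u})\cong A\big)=\mu_u(A)
:=\frac{1}{|A|^u|\Aut(A)|}\prod_{i=d(A)+u+1}^{\infty}(1-q^{-i});
\end{equation}
see Sawin and Wood \cite[Lemmas 6.6 and 6.7]{SW}. The product is zero when
$d(A)+u<0$. A direct count, recalled in Lemma~\ref{lem:uniform}, proves
(\ref{eqn:mu}).

\paragraph{Time averages for uniform entries.}
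When the $\U_{n,n+u}$ are the corners of one infinite matrix, their cokernels
form a positive recurrent Markov chain \cite{LvovMarkov}. Almost surely, this
chain spends a proportion $\mu_u(A)$ of its time at $A$.

\subsection{Matrices with general i.i.d.\ entries}

Let $\M$\new{$\M,\xi$} be an infinite matrix whose entries are independent
copies of an $R$-valued random variable $\xi$. Let $\M_{n,m}$ be its top left
$n\times m$ corner, and put\new{$C_n$}
\[
C_n=\coker(\M_{n,n+u}),
\]
the quotient of $R^n$ by the span of the columns. (If $n+u\le 0$, then
$C_n=R^n$.) Our hypothesis is:
\begin{itemize}
\item[(H)] The support of $\xi$ lies in no set of the form $a+\m$ or $a+bR'$,
where $a\in R$, $b$ is a unit, and $R'$ is a proper subring of $R$.
\end{itemize}
For $R=\Z/p^e\Z$, the limiting law of $C_n$ was shown to be universal in the
work of Maples \cite{Maples} and Wood \cite{Wood}; see also Nguyen and Wood
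\cite{NW}. General finite local rings were treated by Lvov \cite{LvovUniv}.

\paragraph{The main result: frequencies along a single matrix.}
We give a new proof of the main theorem of \cite{LvovDyn}.

\begin{theorem}\label{thm:main}
Assume \textup{(H)}. For every integer $u$ and every finite $R$-module $A$,
\begin{equation}\label{eqn:main}
\frac1N\sum_{n=1}^N\ind(C_n\cong A)\xrightarrow{N\to\infty}\mu_u(A)
\qquad\text{almost surely.}
\end{equation}
\end{theorem}

\begin{remark}
In \cite{LvovDyn} the hypothesis is printed with $b=1$ only, and this is not
quite enough. Let $\xi$ be uniform on $\{0,\omega\}\subset\FF_4$, where
$\omega\notin\FF_2$. This set lies in no translate of $\FF_2$. Yet
$\omega^{-1}\M$ is a uniform matrix over $\FF_2$, so for $u\ge0$ the zero
module has frequency $\prod_{i>u}(1-2^{-i})$, and not $\prod_{i>u}(1-4^{-i})$.

The proof in \cite{LvovDyn} rests on \cite{LvovUniv}, where the subring
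condition is used after $\xi$ has been translated and rescaled so that its
support contains $0$ and $1$ \cite[(3.8)]{LvovUniv}. This amounts to assuming
(H). Indeed, the two conditions agree whenever two points of the support differ
by $1$, because $1\in bR'$ forces $bR'=R'$. In \S\ref{sec:necessary} we check
that (H) covers every distribution for which the conclusion of
Theorem~\ref{thm:main} is true.
\end{remark}

The proof in \cite{LvovDyn} approximates the whole process $(C_n)$ by the
Markov chain of \cite{LvovMarkov}. It does so by means of the column-swapping
estimate \cite[Theorem 2.2]{LvovUniv}, whose proof takes up most of that
forty-page paper.

We show instead that the process forgets its past. Put
$\ell=\lfloor\sqrt n\rfloor$ and reveal the first $n-\ell$ columns of $\M$.
With high probability, the quotient of $R^n$ by these columns is free of rank
$\ell$, and the remaining $\ell+u$ columns are almost uniform in it. Given what
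has been revealed, $C_n$ therefore looks like the cokernel of a fresh copy of
$\U_{\ell,\ell+u}$. A variance bound then gives (\ref{eqn:main}). The
equidistribution that we need is proved from scratch in \S\ref{sec:fourier},
where it comes down to one inequality for sets of characters of $R$.

\subsection{Relation to earlier work}

Exposing columns, and disposing of the early ones by Odlyzko's lemma, is a
familiar strategy; see \cite{Maples,NW}. Lemma~\ref{lem:sum} is a variant of
the column-swapping estimate. The reduction of that estimate to a sum over dual
vectors appears in \cite[\S2.3]{LvovUniv}, and our normalization of $\xi$ is
also taken from that paper. Weighing the number of degenerate vectors against
their probability is in the spirit of the codes and depth of \cite{Wood}. Over
a field, (H) is the known condition on affine subfields; see \cite{KK} and
\cite[\S1]{Maples}.

What this note adds is the short proof of Lemma~\ref{lem:sum}, and the use of
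Theorem~\ref{thm:forget} in place of the Markov chain. We do not recover the
explicit rate of \cite{LvovUniv}, or the total variation approximation of
\cite[Theorem 2]{LvovDyn}. Neither is needed for Theorem~\ref{thm:main}.

\section{A new column is almost uniform modulo the old ones}
\label{sec:fourier}

We assume (H) in this section and the next. Constants may depend on $R$, $u$
and the law of $\xi$.

Let $D$\new{$D$} be the set of differences of points in the support of $\xi$.
By (H), it contains a unit $b$. Replacing $\M$ by $b^{-1}\M$ preserves (H) and
the isomorphism class of every $C_n$. The support lies in a translate of the
subring generated by $D$, so we may assume that
\begin{equation}\label{eqn:normal}
1\in D,\qquad\text{and $D$ generates $R$ as a ring.}
\end{equation}
Let $X\in R^n$\new{$X,\alpha$} have independent coordinates distributed as
$\xi$, and put
\[
\alpha=\max_{a\in R}\PP(\xi\in a+\m)<1.
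\]

\begin{lemma}[Odlyzko; see {\cite[Lemma 3.13]{Maples}}]\label{lem:odlyzko}
If $W\subset k^n$ is a subspace of codimension $c$, then
$\PP(X\bmod\m\in W)\le\alpha^c$.
\end{lemma}

\begin{proof}
On $W$, some $n-c$ coordinates determine the other $c$. Condition on the
former.
\end{proof}

By a character we mean a character of the additive group. The trivial one is
written $\triv$.

\begin{definition}
For a set $T$ of characters of $R$, put\new{$w(T),J_T$}
\[
w(T)=\sum_{\psi\in T}|\EE\psi(\xi)|,\qquad
J_T=\{r\in R:\ |\EE\psi(\xi r)|=1\text{ for all }\psi\in T\}.
\]
\end{definition}

The next lemma is the only step that needs $D$ to generate $R$.

\begin{lemma}\label{lem:ring}
If $T\ne\{\triv\}$, then $w(T)\,|J_T|<|R|$.
\end{lemma}

\begin{proof}
We may assume that $T$ is nonempty. Let $K=\bigcap_{\psi\in T}\ker\psi$. We
have $|\EE\psi(\xi r)|=1$ exactly when $\psi(\xi r)$ is almost surely constant.
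Hence $J_T=\{r: Dr\subset K\}$, and $J_T\subset K$ because $1\in D$. The
elements of $T$ are characters of $R/K$, so
\[
w(T)\,|J_T|\le|T|\,|K|\le|R|.
\]
Suppose that equality holds throughout. Then $w(T)=|T|$, which says that
$1\in J_T$, and also $J_T=K$. So the additive group $K$ contains $1$ and
satisfies $DK\subset K$. By (\ref{eqn:normal}), $K=R$, and hence $T=\{\triv\}$.
\end{proof}

\begin{definition}
Write $\ell=\ell(n)=\lfloor\sqrt n\rfloor$.\new{$\ell,p(\chi)$} For a character
$\chi$ of $R^n$, let $p(\chi)$ be the probability that $\chi$ is trivial on the
submodule $XR$.
\end{definition}

\begin{lemma}\label{lem:sum}
There is a constant $\theta<1$ such that
\begin{equation}\label{eqn:sum}
\sum_{\chi\ne\triv}|\EE\chi(X)|\;p(\chi)^{n-\ell}=O(\theta^n),
\end{equation}
where the sum is over the nontrivial characters of $R^n$.
\end{lemma}

\begin{proof}
Write $\chi(x)=\prod_i\chi_i(x_i)$. Let $T(\chi)$ be the set of characters of
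$R$ that occur more than $\ell$ times among $\chi_1,\dots,\chi_n$. We claim
that there is a constant $\gamma\in(0,1)$ such that, for large $n$,
\begin{equation}\label{eqn:gamma}
w(T(\chi))\,p(\chi)\le\gamma\qquad\text{for all }\chi\ne\triv.
\end{equation}

Suppose first that $T(\chi)=\{\triv\}$, so that $w(T(\chi))=1$. The vectors $x$
such that $\chi$ is trivial on $xR$ form a proper submodule of $R^n$. By
Nakayama's lemma its image in $k^n$ is a proper subspace, so
Lemma~\ref{lem:odlyzko} gives $p(\chi)\le\alpha$.

Suppose next that $T=T(\chi)\ne\{\triv\}$. Choose $\rho\in(0,1)$ so that each
of the finitely many numbers $|\EE\psi(\xi r)|$, with $\psi$ a character of $R$
and $r\in R$, is either $1$ or at most $\rho$. Averaging the character
$r\mapsto\chi(Xr)$ over $R$, we get
\[
p(\chi)=\frac1{|R|}\sum_{r\in R}\ \prod_{i=1}^n\EE\chi_i(\xi r)
\le\frac{|J_T|}{|R|}+\rho^{\ell},
\]
since for $r\notin J_T$ more than $\ell$ factors have modulus at most $\rho$.
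There are finitely many sets $T$, and $\rho^\ell\to0$, so (\ref{eqn:gamma})
follows from Lemma~\ref{lem:ring}.

Now put $L=|R|\ell$, and take $n>L$. If $T(\chi)=T$, then $\chi_i\in T$ for all
$i$ outside some set of $L$ indices. As $\EE\chi(X)=\prod_i\EE\chi_i(\xi)$,
\[
\sum_{\chi:\,T(\chi)=T}|\EE\chi(X)|\le\binom nL|R|^L\,w(T)^{n-L}.
\]
Using $p(\chi)^{n-\ell}\le p(\chi)^{n-L}$ and (\ref{eqn:gamma}), and summing
over $T$, we bound the left side of (\ref{eqn:sum}) by
\[
2^{|R|}\,(n|R|)^L\,\gamma^{n-L}=\gamma^n e^{O(\sqrt n\log n)}.
\]
Any $\theta\in(\gamma,1)$ will do.
\end{proof}

\section{The corner process forgets its past}

For completeness, we first recall the standard count in the uniform case
(compare \cite{FW}).

\begin{lemma}\label{lem:uniform}
The limit \textup{(\ref{eqn:mu})} holds for every integer $u$ and every finite
$R$-module $A$.
\end{lemma}

\begin{proof}
The number of submodules $V\subset R^n$ with $R^n/V\cong A$ is
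\[
|\Sur(R^n,A)|/|\Aut(A)|\sim|A|^n/|\Aut(A)|.
\]
By Schanuel's lemma, each has $\dim_k V/V\m=n-d(A)$. The columns of
$\U_{n,n+u}$ all lie in $V$ with probability $|A|^{-n-u}$. Given this, they
generate $V$ exactly when they span $V/V\m$, which has probability
$\prod_{i=d(A)+u+1}^{n+u}(1-q^{-i})$. Multiply the three quantities and let
$n\to\infty$.
\end{proof}

\begin{definition}
Let $\F_j$\new{$\F_j,P_n$} be the $\sigma$-algebra generated by the first $j$
(infinite) columns of $\M$. Fix a finite $R$-module $A$, and put
\[
P_n=\PP\big(C_n\cong A\mid\F_{n-\ell(n)}\big).
\]
\end{definition}

\begin{theorem}\label{thm:forget}
Under \textup{(H)}, $P_n\to\mu_u(A)$ almost surely.
\end{theorem}

\begin{proof}
Take $n$ so large that $\ell+u>0$. Let $V\subset R^n$ be the span of the first
$n-\ell$ columns of $\M_{n,n+u}$, and let $Q=R^n/V$. Then $C_n$ is the quotient
of $Q$ by the images of the other $\ell+u$ columns. These columns are
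independent copies of $X$, and are independent of $\F_{n-\ell}$.

\emph{The module $Q$ is usually free.} Let $B_n$ be the event that the first
$n-\ell$ columns are linearly dependent in $k^n$. Applying
Lemma~\ref{lem:odlyzko} to each column and the span of its predecessors gives
$\PP(B_n)\le n\alpha^\ell$. Outside $B_n$, these columns extend to a basis of
$R^n$ by Nakayama's lemma, so $Q\cong R^\ell$.

\emph{The other columns are almost uniform in $Q$.} Define the
$\F_{n-\ell}$-measurable random variable
\[
\varepsilon_n=\sum_{\chi\ne\triv}|\EE\chi(X)|\;
\ind(\chi\text{ is trivial on }V).
\]
Its expectation is the left side of (\ref{eqn:sum}), so
$\EE\varepsilon_n=O(\theta^n)$. For fixed $V$, Fourier inversion on $Q$ gives
\[
\Big|\PP(X\bmod V=y)-\frac1{|Q|}\Big|\le\frac{\varepsilon_n}{|Q|}
\qquad(y\in Q).
\]
So, given $\F_{n-\ell}$, the images of the last $\ell+u$ columns are within
total variation distance $(\ell+u)\varepsilon_n$ of $\ell+u$ independent
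uniform elements of $Q$.

Together, these two facts give
\[
\Big|P_n-\PP\big(\coker(\U_{\ell,\ell+u})\cong A\big)\Big|
\le\ind(B_n)+(\ell+u)\varepsilon_n.
\]
The expectation of the right side is summable in $n$, so the right side tends
to $0$ almost surely. Since $\ell\to\infty$, Lemma~\ref{lem:uniform} completes
the proof.
\end{proof}

\subsection{Consequences}

Taking expectations in Theorem~\ref{thm:forget} and using bounded convergence,
we recover the limiting law found in \cite{LvovUniv}.

\begin{corollary}
Under \textup{(H)}, $\PP(C_n\cong A)\to\mu_u(A)$.
\end{corollary}

The main result now follows by the classical subsequence proof of the strong
law of large numbers.

\begin{corollary}[Theorem~\ref{thm:main}]
Under \textup{(H)}, the almost sure limit \textup{(\ref{eqn:main})} holds.
\end{corollary}

\begin{proof}
Put $Y_n=\ind(C_n\cong A)-P_n$ and $S_N=Y_1+\dots+Y_N$. By
Theorem~\ref{thm:forget}, it is enough to show that $S_N/N\to0$ almost surely.

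The variable $Y_m$ is $\F_{m+|u|}$-measurable, and
$\EE(Y_n\mid\F_{n-\ell(n)})=0$. Hence $\EE(Y_mY_n)=0$ whenever $m,n\le N$ and
$n-m\ge\sqrt N+|u|$. As $|Y_n|\le1$, it follows that
\[
\EE\big[(S_N/N)^2\big]=O(N^{-1/2}).
\]
This is summable along the cubes, so $S_{j^3}/j^3\to0$ almost surely. Finally,
if $j^3\le N<(j+1)^3$, then $|S_N-S_{j^3}|\le N-j^3=o(N)$.
\end{proof}

\begin{remark}
As noted in \cite{LvovDyn}, the $p$-adic case follows. Let $u\ge0$, and let
$\xi\in\Z_p$ be nonconstant modulo $p$. Given a finite abelian $p$-group $A$,
choose $e\ge1$ with $p^{e-1}A=0$. A finitely generated $\Z_p$-module $C$ is
isomorphic to $A$ if and only if $C/p^eC$ is. Over $\Z/p^e\Z$, (H) holds and
$d(A)=0$. So $A$ almost surely has frequency
$|A|^{-u}|\Aut(A)|^{-1}\prod_{i>u}(1-p^{-i})$.
\end{remark}

\section{The hypothesis cannot be weakened}\label{sec:necessary}

This section is not used in the proof of Theorem~\ref{thm:main}. It shows that
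nothing is lost by allowing the unit $b$ in (H).

\begin{proposition}
If \textup{(H)} fails, then for every integer $u$ there is a finite $R$-module
$A$ for which \textup{(\ref{eqn:main})} fails.
\end{proposition}

\begin{proof}
If $\xi$ is constant modulo $\m$, then $C_n$ needs at least $n-1$ generators.
Every module then has frequency $0$, whereas $\mu_u(R^{|u|})>0$.

Otherwise, rescale so that $1\in D$, and let $R'$ be the subring generated by
$D$. It is local, with maximal ideal $R'\cap\m$. Fix $a$ in the support of
$\xi$. By the remark after Theorem~\ref{thm:main}, $R'$ is proper, and $\xi-a$
satisfies (H) over $R'$. Let $C_n'$ be the cokernels over $R'$ obtained by
subtracting $a$ from each entry of $\M$.

Put $c=\prod_{i\ge1}(1-2^{-i})$, take $s\ge|u|$, and let $r=s+|R|$. By
Theorem~\ref{thm:main}, the event $C_n'\cong(R')^r$ almost surely has frequency
at least $c\,|R'|^{-r(r+u)}$. On this event $C_n'\otimes_{R'}R\cong R^r$. The
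columns of the two matrices differ by the vector $(a,\dots,a)$, so the quotient
of $C_n$ by this vector is isomorphic to $R^r/vR$ for some $v\in R^r$. The
coordinates of $v$ take at most $|R|$ values. Subtracting equal coordinates
from one another, we can change basis so that $s$ of them vanish. Thus $C_n$
belongs to the finite set $\mathcal A$ of isomorphism classes of modules that
are generated by $r+1$ elements and surject onto $R^s$.

On the other hand, a union bound over the submodules $V$ with $R^n/V\cong R^s$,
counted as in Lemma~\ref{lem:uniform}, gives
\[
\mu_u(\mathcal A)\le\frac{1}{|R|^{su}\,|GL_s(R)|}\le c^{-1}|R|^{-s(s+u)}.
\]
If (\ref{eqn:main}) held for every $A$, we would therefore have
\[
c\,|R'|^{-r(r+u)}\le c^{-1}|R|^{-s(s+u)}.
\]
This is false for large $s$, because $|R'|<|R|$ and $r-s$ is fixed.
\end{proof}

\end{document}
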